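# A Deformed Newton Method That Follows Holomorphic Solution Paths at a Cost Logarithmic in the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convergence theorem is proved for a Newton continuation method for holomorphic equations in complex Banach spaces. Let $\kappa$ be a known bound for the operator on a tube of fixed width around the solution path and for the inverse derivative on the path. Let $L$ be the length of the path, measured in its local radius of analyticity. The method reaches the end of the path after $O(L\log\kappa)$ evaluations. For large $\kappa$ and $1\le L\le\kappa^{1/8}$, no deterministic method using values and first derivatives has a smaller worst-case order. As an application, a randomized linear homotopy finds a certified approximate zero of $n$ complex Gaussian polynomial equations of common degree $D\ge2$ with $O(n\log(nD))$ evaluations on average. Exact arithmetic is assumed. Two examples are given.

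## 1. Introduction

Let $F$ be a holomorphic operator between complex Banach spaces $X$ and $Y$. We want to solve

$$F(x)=0 \tag{1}$$

from a given point $x_0$, and to know how much work this must take.

Kantorovich [1] and Smale [2] gave conditions for the convergence of Newton's method

$$x_{k+1}=x_k-F'(x_k)^{-1}F(x_k), \tag{2}$$

and Wang [3] unified them. Lin, Zhao, Šmarda, Khan, and Wu [4] proved a unified theorem for the third-order deformed Newton method of Frontini and Sormani [5],

$$y_k=x_k-F'(x_k)^{-1}F(x_k),\qquad x_{k+1}=x_k-F'\Big(\frac{x_k+y_k}{2}\Big)^{-1}F(x_k). \tag{3}$$

In terms of

$$\eta=\|F'(x_0)^{-1}F(x_0)\|,\qquad \gamma=\sup_{k\ge2}\Big\|\frac{F'(x_0)^{-1}F^{(k)}(x_0)}{k!}\Big\|^{1/(k-1)}, \tag{4}$$

their criterion is $\eta\gamma\le3-2\sqrt2$, the same as for (2).

The first step of (3) is a midpoint Runge–Kutta step along the path

$$H(t,x(t))=0,\qquad H(t,x)=F(x)-(1-t)F(x_0). \tag{5}$$

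When $\eta\gamma$ is large, one follows this path, or that of another homotopy, in many steps. The standard bounds for their number are lengths weighted by a condition number (see [6, 7]). Beltrán and Shub [8, Problem 2] asked how the total cost of higher-order methods compares with that of Newton continuation.

We show that only the logarithm of the condition number is needed, once the length is measured correctly. Let $\kappa$ bound $H$ near the path and $H_x^{-1}$ on it. Let $R(t)\le1$ be the radius of the largest complex disc about $t$ on which the path stays holomorphic, has diameter at most $1$, and satisfies $\|H_x^{-1}\|\le\kappa$. Put $L=\int_0^1dt/R(t)$. The results are as follows.

1. A method that knows $\kappa$, but neither $R$ nor $L$, follows the path with $O(L\log\kappa)$ evaluations of $(H,H_x)$ (Theorem 4).
2. For large $\kappa$ and $1\le L\le\kappa^{1/8}$, every deterministic method needs $cL\log\kappa$ such evaluations to guarantee an error below $\kappa^{-1/4}$. This holds already for (5) in a Hilbert space (Theorem 7).
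3. For complex Gaussian systems of $n$ equations of maximal degree $D\ge2$, a randomized linear homotopy needs $O(n\sqrt D\log(nD))$ evaluations on average. If the degrees are equal, it needs $O(n\log(nD))$ (Theorem 11).

The best earlier step counts that we know for the third problem are $O(nD^{3/2}N^{1/2})$ for linear paths [9] and $O(n^4D^2)$ for Lairez's rigid paths [10]. Here $N$ is the number of coefficients, which can be exponential in $n$.

The idea that step lengths should be governed by the distance to a singularity is not new. For one polynomial in one variable, it was analysed by Shub and Smale [11] and by Kim, Martens, and Sutherland [12]. For systems, it underlies the high-order path trackers of [13–15]. What is added here is an evaluation bound independent of the dimension, a matching lower bound, and the average-case analysis.

Several tools are borrowed. Our iteration combines the doubling of Taylor coefficients [16] with interpolation at roots of unity [17], and its subdivisions are counted as in [18]. The lower bound uses chains of hidden directions (see [19, 20]). The random starting system is that of Beltrán and Pardo [21].

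## 2. Main Results

Denote by $\Delta(t,r)$ the open disc in $\mathbb C$ with center $t$ and radius $r$. Let $H$ be a holomorphic map from an open set $\Omega\subset\mathbb C\times X$ to $Y$. Let $x:[0,1]\to X$ be continuous, with $H(t,x(t))=0$. Assume that, for some $\kappa\ge32$ and all $t\in[0,1]$,

$$\begin{gathered}(\tau,z)\in\Omega\ \text{ and }\ \|H(\tau,z)\|\le\kappa\quad\text{if } |\tau-t|<1,\ \|z-x(t)\|<5,\\ \|H_x(t,x(t))^{-1}\|<\kappa .\end{gathered} \tag{6}$$

The number $5$ only fixes the unit of length in $X$.

Let $R(t)$ be the supremum of those $r\le1$ for which there is a holomorphic $\tilde x:\Delta(t,r)\to X$ with

$$\tilde x(t)=x(t),\quad \operatorname{diam}\tilde x(\Delta(t,r))\le1,\quad H(\tau,\tilde x(\tau))=0,\quad \|H_x(\tau,\tilde x(\tau))^{-1}\|\le\kappa .$$

By the implicit function theorem, $R(t)>0$ and $\tilde x=x$ on $\Delta(t,r)\cap[0,1]$. Passing to subdiscs shows that $R$ is $1$-Lipschitz. Define

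$$L=\int_0^1\frac{dt}{R(t)}\ge1. \tag{7}$$

An *evaluation* is the computation of an operator and its derivative at one point. A Newton step takes one evaluation and one linear solve.

Let $m$ be the least power of two with $m\ge8\log_2\kappa$, and put

$$\varepsilon=4^{-m},\qquad\text{so that}\quad \sqrt\varepsilon\le\kappa^{-8}. \tag{8}$$

A *local problem* is a holomorphic map $K(s,y)$ on $|s|<1$, $\|y\|<4$, with $\|K\|\le\kappa$. A zero $(s,y)$ of $K$ is *regular* if $\|y\|\le3$ and $\|K_y(s,y)^{-1}\|\le\kappa$. Write $\mathcal N_s(y)=y-K_y(s,y)^{-1}K(s,y)$.

A *trial* for $K$ starts from $p_1=0$. For $k=2,4,8,\dots,m$, it computes the polynomial $p_k$ of degree less than $k$ such that

$$p_k(s)=\mathcal N_s\circ\mathcal N_s\circ\mathcal N_s\big(p_{k/2}(s)\big)\quad\text{at the $k$ roots of } s^k=\varepsilon. \tag{9}$$

Write $p=p_m=\sum_ic_is^i$. The trial is *accepted* if all Newton iterates are defined and have norm less than $4$, and

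$$\|c_0\|\le2\sqrt\varepsilon,\qquad \sum_i2^{-i}\|c_i\|\le\frac52,\qquad \|K(s,p(s))\|\le\varepsilon\ \text{ whenever } s^m=\varepsilon. \tag{10}$$

Otherwise it is *rejected*. A trial uses fewer than $7m$ evaluations. Note that $s=1/4$ is a root of $s^m=\varepsilon$.

The *continuation method* starts from $z=x(0)$ and processes the four quarters of $[0,1]$ from left to right. To process $I=[a,b]$, it makes a trial for

$$K(s,y)=H(a+4|I|s,\ z+y). \tag{11}$$

If the trial is accepted, it replaces $z$ by $z+p(1/4)$. Otherwise it processes the left half of $I$ and then the right half.

The analysis rests on three lemmas.

**Lemma 1.** *Suppose $(s,y^*)$ is a regular zero of a local problem and $e=\|y-y^*\|\le\kappa^{-3}$. Then*

$$\|K_y(s,y)^{-1}\|\le2\kappa,\qquad \frac e{2\kappa}\le\|K(s,y)\|\le\kappa e,\qquad \|\mathcal N_s(y)-y^*\|\le\kappa^3e^2 .$$

*Proof.* Write $K_y(s,y^*)^{-1}K(s,y^*+u)=u+E(u)$. This map is bounded by $\kappa^2$ on the unit ball. Cauchy's inequalities therefore give $\|E(u)\|\le2\kappa^2\|u\|^2$ for $\|u\|\le1/2$.

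Take $u=y-y^*$. Cauchy's inequality on the ball of radius $e$ about $u$ gives $\|E'(u)\|\le8\kappa^2e\le1/4$. These two estimates give the bound for the inverse and the lower bound for $\|K\|$. The upper bound for $\|K\|$ is the Schwarz lemma. Finally,

$$\mathcal N_s(y)-y^*=(I+E'(u))^{-1}\big(E'(u)u-E(u)\big)$$

has norm at most $20\kappa^2e^2\le\kappa^3e^2$. □

**Lemma 2.** *Suppose $\varphi(s)=\sum a_is^i$ is holomorphic and bounded by $M$ in the unit disc, and $0<\rho<1$. Let $q(s)=\sum_{i<k}b_is^i$ satisfy $\|q-\varphi\|\le\delta$ at the roots of $s^k=\rho$. Put $\beta=M\rho/(1-\rho)+\delta/\rho$. Then*

$$\|b_i-a_i\|\le\beta\quad(i<k),\qquad \|q(s)-\varphi(s)\|\le2\beta+2M|s|^k\quad(|s|\le1/2).$$

*Proof.* The mean of $s^{-i}q(s)$ over the $k$ roots is $b_i$. The mean of $s^{-i}\varphi(s)$ is $\sum_{l\ge0}a_{i+lk}\rho^l$. Since $\|a_j\|\le M$, and $|s|^{-i}\le1/\rho$ at the roots, the first estimate follows. Summing two geometric series gives the second. □

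**Lemma 3.** *Let $K$ be a local problem.*

*(i) Suppose $y(s)$, $|s|<1$, is a holomorphic curve of regular zeros with $\|y(s)\|\le2$ and $\|y(0)\|\le\sqrt\varepsilon$. Then the trial is accepted.*

*(ii) Suppose the trial is accepted. Let $y(s)$, $0\le s\le s_0\le1/4$, be a continuous curve of regular zeros with $\|y(0)\|\le\sqrt\varepsilon$. Then $\|y(s)\|<3$ throughout. If $s_0=1/4$, then $\|p(1/4)-y(1/4)\|\le2\kappa\varepsilon$.*

*Proof.* (i) We show by induction that $\|p_{k/2}-y\|\le5\sqrt\varepsilon$ at the roots of $s^k=\varepsilon$. For $k=2$, this follows from $\|y(s)\|\le\sqrt\varepsilon+4|s|$.

If it holds for $k$, then Lemma 1 and (8) give, at the same roots,

$$\|p_k-y\|\le\kappa^{21}(5\sqrt\varepsilon)^8\le\kappa^{25}\varepsilon^4\le\varepsilon^2 .$$

So Lemma 2 applies with $M=2$, $\rho=\varepsilon$, $\delta=\varepsilon^2$, and $\beta\le4\varepsilon$. If $2k\le m$, the roots of $s^{2k}=\varepsilon$ satisfy $|s|\le1/4$ and $|s|^k=\sqrt\varepsilon$. There $\|p_k-y\|\le8\varepsilon+4\sqrt\varepsilon\le5\sqrt\varepsilon$, which completes the induction.

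For $k=m$, we obtain $\|c_0\|\le\sqrt\varepsilon+4\varepsilon$ and $\sum2^{-i}\|c_i\|\le\sqrt\varepsilon+2+8\varepsilon$. The residuals at the roots are at most $\kappa\varepsilon^2$. Hence (10) holds.

(ii) By (10), $\|p(s)\|\le5/2$ for $|s|\le1/2$. Thus $\varphi(s)=K(s/2,p(s/2))$ is holomorphic and bounded by $\kappa$ in the unit disc. Lemma 2 with $q=0$, $k=m$, $\rho=\sqrt\varepsilon$, and $\delta=\varepsilon$ gives

$$\|K(s,p(s))\|\le6\kappa\sqrt\varepsilon\qquad(|s|\le1/4).$$

Put $e(s)=\|p(s)-y(s)\|$. Then $e(0)\le3\sqrt\varepsilon<\kappa^{-3}$. Whenever $e(s)\le\kappa^{-3}$, Lemma 1 gives $e(s)\le12\kappa^2\sqrt\varepsilon<\kappa^{-3}$. By continuity, $e(s)<\kappa^{-3}$ throughout, and so $\|y(s)\|<3$. At $s=1/4$ the residual is at most $\varepsilon$, and Lemma 1 gives the last claim. □

**Theorem 4.** *Suppose $H$ and $x(t)$ satisfy (6). Then the continuation method stops after at most*

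$$2240\,L\log_2\kappa$$

*evaluations, at a point $z$ with $\|z-x(1)\|\le\kappa^{-14}$. After $k$ further Newton steps for $H(1,\cdot)$, the error is at most $\kappa^{-11\cdot2^k}$.*

*Proof.* We claim that $\|z-x(a)\|\le2\kappa\varepsilon$ whenever the method has reached the parameter $a$. This is true at the start.

Assume it at a trial on $I=[a,b]$. Since $2\kappa\varepsilon\le\sqrt\varepsilon$, the map (11) is a local problem. The curve $y(s)=x(a+4|I|s)-z$, $0\le s\le1/4$, consists of regular zeros as long as $\|y(s)\|\le3$. If the trial is accepted, Lemma 3(ii) shows that the norm $3$ is never reached, and that the claim holds at $b$.

If $R(a)>4|I|$, the trial is accepted by Lemma 3(i). As $R$ has a positive minimum, the method stops. Moreover, $R\le5|I|$ on every rejected interval $I$, because $R$ is $1$-Lipschitz.

An accepted interval $I'$ is either half of a rejected interval or one of the four quarters. In both cases $\int_{I'}dt/R\ge1/10$. The accepted intervals partition $[0,1]$, so there are at most $10L$ of them. They are the leaves of four binary trees, so there are at most $20L$ trials. Each costs fewer than $7m<112\log_2\kappa$ evaluations.

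Finally, $2\kappa\varepsilon\le\kappa^{-14}$, and Lemma 1 gives the last estimate. □

For equation (1), we obtain a convergence theorem in which $\eta\gamma$ need not be small.

**Corollary 5.** *Let $\kappa\ge32$ and $\delta>0$. Suppose $F$ is holomorphic and $\|F\|\le\kappa/3$ on $\|x-x_0\|<6$. Suppose (5) has a holomorphic solution on $|t|<1+\delta$ with*

$$x(0)=x_0,\qquad\|x(t)-x_0\|\le1/2,\qquad\|F'(x(t))^{-1}\|<\kappa .$$

*Then the method approximates the solution $x(1)$ of (1) within $\kappa^{-14}$, using at most $2240\,(1+\ln(1+1/\delta))\log_2\kappa$ evaluations.*

*Proof.* Condition (6) holds, and $R(t)\ge\min\{1,1+\delta-t\}$. □

Next we show that the product $L\log\kappa$ cannot be reduced. The idea is that a method with too few evaluations leaves some part of the path thinly sampled. There a holomorphic function of moderate size can switch on an additional difficulty. Denote $\Sigma=\{w:|\operatorname{Im}w|<5\}$.

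**Lemma 6.** *Let $w_1,\dots,w_P\in\Sigma$, and let $I$ be a closed real interval of length $b>0$ containing no $\operatorname{Re}w_i$. Put*

$$V(I)=2\sum_i\ln\coth\frac{\operatorname{dist}(\operatorname{Re}w_i,I)}{16}.$$

*Then there is a holomorphic function $\omega$ on $\Sigma$ with $|\omega|\le1+2e^{V(I)}/\sqrt b$ and $\omega'(w_i)=0$ for all $i$. It satisfies $\omega(w_i)=0$ if $\operatorname{Re}w_i$ lies to the left of $I$, and $\omega(w_i)=1$ if it lies to the right.*

*Proof.* Put $B(w)=\prod_i\tanh^2((w-w_i)/16)$. For real $u,v$ with $|v|\le\pi/4$,

$$\tanh^2u\le|\tanh(u+iv)|^2=\frac{\sinh^2u+\sin^2v}{\sinh^2u+\cos^2v}\le1 .$$

Hence $|B|\le1$ on $\Sigma$, and $|B|\ge e^{-V(I)}$ on the rectangle $E=I+i(-5,5)$.

Let $\chi$ be the continuous function of $\operatorname{Re}w$ that is $0$ to the left of $I$, is $1$ to the right, and is affine on $I$. Define

$$h(w)=\frac1{2\pi b}\iint_E\frac{dA(\xi)}{B(\xi)(w-\xi)},\qquad \omega=\chi-Bh .$$

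As distributions on $\Sigma$, we have $B\bar\partial h=\mathbf 1_E/(2b)=\bar\partial\chi$. So $\omega$ is holomorphic. The inequality $\iint_E|w-\xi|^{-1}dA\le2\sqrt{\pi\operatorname{area}(E)}$ gives $|h|\le2e^{V(I)}/\sqrt b$. Near each $w_i$, the function $\chi$ is constant, $h$ is holomorphic, and $B$ has a zero of order at least two. This gives the stated values. □

**Theorem 7.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $1\le L_0\le\kappa^{1/8}$, and let $X=Y$ be the Hilbert space $\mathbb C\oplus\ell^2$. Consider any deterministic method that makes at most $cL_0\ln\kappa$ evaluations of $(F,F')$, at adaptively chosen points of $\Sigma\times\ell^2$. Then there is a holomorphic $F:\Sigma\times\ell^2\to X$ such that:*

*(i) the homotopy (5) with $x_0=0$ satisfies (6) and has $L\le L_0$;*

*(ii) the output of the method is at distance at least $\kappa^{-1/4}$ from $x(1)$, the only zero of $F$.*

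*Proof.* Take $c=1/40000$. We may assume that the method makes exactly $Q=\lfloor cL_0\ln\kappa\rfloor$ queries $(w_i,z_i)$. Call its output $(w_{Q+1},z_{Q+1})$. Put

$$\lambda=\frac{L_0}4,\quad P=Q+2,\quad J=12P,\quad b=\frac\lambda J,\quad V_0=\frac{320P}{\lambda},\quad G=3e^{2V_0},\quad \delta=\frac1{16GP}.$$

*Live intervals.* Divide $[0,\lambda]$ into closed intervals $I_1,\dots,I_J$ of length $b$. At any time, the *nodes* are $0$, $\lambda$, and the $w_i$ queried so far. Call $j$ *live* if the real parts of all nodes are at distance at least $b$ from $I_j$, and $V(I_j)\le V_0$. An index that is not live never becomes live. Since $1/b\le V_0$, Lemma 6 gives a function bounded by $G$ for each live index.

Some index is still live after all $Q$ queries. Indeed, the distance condition excludes at most $3P=J/4$ indices. The sum of $V(I_j)$ over the other indices is at most

$$4P\sum_{k\ge1}\ln\coth\frac{kb}{16}\le\frac{64P}{b}\int_0^\infty\ln\coth u\,du=\frac{8\pi^2P}{b}<\frac{JV_0}4 .$$

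So at most $J/4$ further indices are excluded.

*The operator.* Put $\psi(u)=3u^2-2u^3$. We take $F(w,z)=(w-\lambda,\ z-\Phi(w,z))$, where

$$\Phi(w,z)=\delta\sum_j\omega_j(w)\Big[e_{j,0}+\sum_{k=1}^{k_j}\psi\Big(\frac{\langle z,e_{j,k-1}\rangle}\delta+1-\omega_j(w)\Big)e_{j,k}\Big]. \tag{12}$$

The outer sum is over the indices that are live before the first query. The inner product is linear in its first argument. The data are chosen while the method runs:

- When $(w_i,z_i)$ is produced, $1\le i\le Q+1$, choose orthonormal vectors $e_{j,i-1}$, $1\le j\le J$. Take them orthogonal to all earlier $e$'s and to $z_1,\dots,z_i$.
- If query $i$ causes $j$ to stop being live, put $k_j=i-1$. Take $\omega_j$ from Lemma 6 for the nodes present before this query.
- If $j$ is live after all queries, put $k_j=Q$. Take $\omega_j$ from Lemma 6 for all nodes.

We check that query $i$ can be answered from the choices made up to then. If $j$ is no longer live, its summand in (12) is completely known. If $j$ is live, we already know that $\omega_j'(w_i)=0$, and whether $\omega_j(w_i)$ is $0$ or $1$.

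If it is $0$, the summand and its derivative vanish at the query. If it is $1$, the terms with $k\ge i$ vanish together with their derivatives, because $\langle z_i,e_{j,k-1}\rangle=0$ and $\psi(0)=\psi'(0)=0$. The other terms involve only vectors already chosen. Thus all answers agree with the final $F$.

*The path.* The equation $z=\Phi(w,z)$ is triangular, and $\psi(1)=1$. Its only solution is

$$z=\varphi(w)=\delta\sum_j\sum_{k=0}^{k_j}\omega_j(w)e_{j,k},\qquad \|\varphi(w)\|\le\delta G\sqrt{JP}\le\frac14 .$$

Since $\omega_j(0)=0$, we have $H(t,(w,z))=(w-\lambda t,\ z-\Phi(w,z))$ and $x(t)=(\lambda t,\varphi(\lambda t))$.

As $\psi'(1)=0$, we have $\Phi_z=0$ and $\Phi_w=\varphi'$ on the graph of $\varphi$. By Cauchy's inequality, $\|F'^{-1}\|\le2$ on this graph when $|\operatorname{Im}w|\le1$. The image of $\Delta(t,1/L_0)$ under $x$ has diameter at most $1$. Hence $R(t)\ge1/L_0$ and $L\le L_0$.

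On the tube in (6), $\|z\|<6$, so each argument of $\psi$ has modulus at most $7/\delta$. Therefore $\|H\|\le11+\lambda+429\,\delta^{-3}$. For large $\kappa$,

$$\delta^{-1}=48P\exp(2560P/L_0)\le\kappa^{1/4},$$

because $P/L_0\le c\ln\kappa+2$ and $1/8+2560c<1/4$. So (6) holds for large $\kappa$.

Finally, let $j$ be live at the end. Since $\omega_j(\lambda)=1$, the coordinate of $x(1)$ along $e_{j,Q}$ is $\delta\ge\kappa^{-1/4}$. The same coordinate of the output is $0$. □

We now apply the method to polynomial systems. Let $f=(f_1,\dots,f_n)$ be homogeneous of degrees $d_1,\dots,d_n\ge1$ in $n+1$ variables. Denote

$$D=\max_id_i\ge2,\qquad \mathcal D=\prod_id_i,\qquad S=\sum_i\frac1{d_i},\qquad W=S\sum_id_i .$$

Then $n^2\le W\le n^2D$ and $DS\le W$. For equal degrees, $W=n^2$.

The system is *Gaussian* if its coefficients are independent centered complex normal variables, that of $z^\alpha$ in $f_i$ having variance $d_i!/\alpha!$. This is the standard Gaussian law for the Bombieri–Weyl norm $\|f\|$. For a unit vector $z$, the vector $f(z)$ is then standard Gaussian. Below, $C$ denotes absolute constants.

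Distance in $\mathbb P^n$ is the angle between lines, so a projective line has area $\pi$. The *chart at* a unit vector $z$ is $u\mapsto[z+u]$, $u\in z^\perp$. It is $1$-Lipschitz, and $\|u\|$ is the tangent of the distance from $[z]$. In this chart, the speed $v$ of a curve satisfies $\|u'\|/(1+\|u\|^2)\le v\le\|u'\|$.

The next estimate is standard (see [22, Section 4.3]). We prove it to show that its constants do not depend on $n$.

**Lemma 8.** *Suppose $\zeta:\Delta(a,r)\to\mathbb P^n$ is holomorphic with speed $v$, and $A=\iint v^2\,dA<\pi/64$. Then $\operatorname{dist}(\zeta(t),\zeta(a))\le2\sqrt A$ on $\Delta(a,r/2)$.*

*Proof.* By a limit argument, we may assume that $\zeta$ is nonconstant and holomorphic on the closed disc. Let $t_0$ maximize $(r-|t-a|)v(t)$. Put $v_0=v(t_0)$, $\rho=(r-|t_0-a|)/2$, and $\rho'=\min\{\rho,1/(4v_0)\}$.

On $\Delta(t_0,\rho')$ we have $v\le2v_0$, so $\zeta$ stays within distance $1/2$ of $\zeta(t_0)$. In the chart at $\zeta(t_0)$, this gives $\|u'\|\le2v$. Since $\|u'\|^2$ is subharmonic, $\pi\rho'^2v_0^2\le4A<\pi/16$. Hence $\rho'=\rho$, and

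$$(r-|t-a|)v(t)\le2\rho v_0\le4\sqrt{A/\pi}.$$

Integrating along a radius gives the distance bound $4\ln2\,\sqrt{A/\pi}\le2\sqrt A$. □

Let $f,g$ be independent Gaussian systems. For $t\in\mathbb C$, put

$$h_t=(1-t)g+tf,\qquad \sigma_t^2=|1-t|^2+|t|^2\ge\tfrac12 .$$

At a simple zero $\zeta$ of $h_t$, with $\|\zeta\|=1$, let $\nu$ be the Frobenius norm of $(h_t'(\zeta)|_{\zeta^\perp})^{-1}$. Here the prime denotes the derivative in $z$. Let $v$ be the speed of this zero as $t$ varies. Let $M$ be the maximum of $\|f(z)\|$ and $\|g(z)\|$ on the unit sphere.

**Lemma 9.** *(i) Almost surely, the zeros of the pencil $h_t$ form a smooth curve $Z$, which is a $\mathcal D$-sheeted branched cover of the $t$-sphere and is unramified over $[0,1]$. The expected total ramification over a disc of radius $r$ is at most $8\mathcal DWr^2$.*

*(ii) For each $t$, the means of $\nu^2$ and $v^2$ over the zeros of $h_t$ have expectations $S/\sigma_t^2$ and $S/\sigma_t^4$.*

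*(iii) $\mathbb EM^2\le3n^2D$.*

*Proof.* (i) The set $Z\subset\mathbb P^1\times\mathbb P^n$ is cut out by generic forms of bidegrees $(1,d_i)$. By Bertini's theorem, it is a smooth connected curve. Its degrees with respect to the two factors are $\mathcal D$ and $\mathcal DS$. Its ramification points are the multiple zeros.

By adjunction, its canonical degree is $(n-2)\mathcal D+(\sum d_i-n-1)\mathcal DS$. By the Riemann–Hurwitz formula, the total ramification is

$$\mathcal D\Big[n+\Big(\sum d_i-n-1\Big)S\Big]\le2\mathcal DW .$$

The law of $(g,f)$ is invariant under $U(2)$. So the expected branch divisor is a multiple of the invariant probability measure on the sphere of points $[1-t:t]$. That measure is $dA(t)/(\pi\sigma_t^4)\le4\,dA(t)/\pi$. This proves (i).

(ii) Let $\bar\nu$ be the expected mean of $\nu^2$ at $t=0$. By scaling, the expected mean at $t$ is $\bar\nu/\sigma_t^2$.

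The system $k_t=-\bar tg+(1-\bar t)f$ is independent of $h_t$ and has the same law. At a zero $\zeta$ of $h_t$, we have $(f-g)(\zeta)=k_t(\zeta)/\sigma_t^2$. Since $v=\|(h_t'(\zeta)|_{\zeta^\perp})^{-1}(f-g)(\zeta)\|$, the expected mean of $v^2$ is $\bar\nu/\sigma_t^4$.

The integral of this function over $\mathbb C$ is $\pi\bar\nu$. It also equals $\mathcal D^{-1}$ times the area of the image of $Z$ in $\mathbb P^n$, counted with multiplicity. That area is $\pi$ times the degree $\mathcal DS$. Hence $\bar\nu=S$.

(iii) The space of forms of degree $nd_i$ has dimension $\binom{n+nd_i}{n}$. Its reproducing kernel for the normalized measure on the unit sphere gives

$$\max|f_i|^{2n}\le\binom{n+nd_i}{n}\int|f_i|^{2n}.$$

The right side has expectation $\binom{n+nd_i}{n}n!\le(n+nd_i)^n$. So $\mathbb E\max|f_i|^2\le n(D+1)$. Now sum over the components of $f$ and $g$. □

Put $\theta=1/(4\sqrt D)$. Let $z$ be a unit vector, and let $\xi=z+u$ with $u\in z^\perp$ and $\|u\|\le4\theta$. Then $\|\xi\|^D<2$. If $\xi$ is a simple zero of $h_t$, then

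$$\nu/2\le\big\|(h_t'(\xi)|_{z^\perp})^{-1}\big\|_{\mathrm F}\le2\nu . \tag{13}$$

Indeed, with $\zeta=\xi/\|\xi\|$, Euler's identity gives

$$h_t'(\xi)|_{z^\perp}=\operatorname{diag}(\|\xi\|^{d_i-1})\;h_t'(\zeta)|_{\zeta^\perp}\;\Pi .$$

Here $\Pi:z^\perp\to\zeta^\perp$ is the orthogonal projection, whose singular values lie in $[1/\|\xi\|,1]$.

Let $\zeta(0)$ be a uniformly chosen zero of $g$, with $(g,\zeta(0))$ independent of $f$. Beltrán and Pardo [21] showed that such a pair can be sampled by linear algebra, without solving $g$. Let $\zeta(t)$, $0\le t\le1$, be the resulting path of zeros.

Call $I=[a,b]\subset[0,1]$ *good* if $\zeta$ extends holomorphically to $\Delta(a,4|I|)$ and satisfies there

$$\operatorname{dist}(\zeta(t),\zeta(a))\le\theta,\qquad \nu\le\theta\kappa/2 .$$

Otherwise call it *bad*.

**Lemma 10.** *A fixed interval $I$ is bad with probability at most $CW(|I|^2+\kappa^{-2})$.*

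*Proof.* Put $r=16|I|$ and $U=\Delta(a,r)$. Given $(f,g)$, continuation along $[0,a]$ is a bijection between zeros. So $\zeta(a)$ is uniform among the zeros of $h_a$.

By the Riemann–Hurwitz formula, a component of $Z$ over $U$ with $k\ge2$ sheets has total ramification at least $k-1\ge k/2$. Let $\mathcal E$ be the event that $\zeta(a)$ lies on a component with one sheet. By Lemma 9(i), $\mathcal E$ fails with probability at most $16Wr^2$.

Distinct components with one sheet give distinct zeros over every $t\in U$. Hence Lemma 9(ii) gives, along the extension of $\zeta$,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\iint_Uv^2\Big]\le4\pi Sr^2,\qquad \mathbb E\Big[\mathbf 1_{\mathcal E}\iint_U\nu^2\Big]\le2\pi Sr^2 . \tag{14}$$

By Markov's inequality, $\iint_Uv^2\le\theta^2/4$ outside a further event of probability at most $256\pi DSr^2$. Lemma 8 then keeps $\zeta$ within distance $\theta$ of $\zeta(a)$ on $\Delta(a,r/2)$.

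On this disc, the inverse in (13), taken in the chart at $\zeta(a)$, is holomorphic in $t$. Its squared Frobenius norm is subharmonic. Using (13) twice, we get

$$\sup_{\Delta(a,r/4)}\nu^2\le\frac{256}{\pi r^2}\iint_U\nu^2 .$$

By (14), the probability that $\mathcal E$ holds and the right side exceeds $\theta^2\kappa^2/4$ is at most $2^{15}DS/\kappa^2$. Add the three probabilities and use $DS\le W$. □

**Theorem 11.** *There is a randomized method with the following properties for a Gaussian system $f$.*

*(i) It stops almost surely. It returns an affine hyperplane not containing $0$ and a point on it at which the restriction of $f$ satisfies $\eta\gamma\le1/10$. In particular, (2) and (3) converge from this point to a zero, by [2] and [4, Corollary 7].*

*(ii) It samples $(g,\zeta(0))$ and computes $\|f\|$ once. Its expected number of evaluations of the systems $h_t$, averaged over $f$ and the sample, is at most*

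$$C\sqrt W\,\log(nD).$$

*This is $O(n\log(nD))$ for equal degrees and $O(n\sqrt D\log(nD))$ in general.*

*Proof.* *The method.* Let $q_0$ be the least power of two with $q_0\ge8n^2D$. The method works in rounds $j=0,1,2,\dots$, with $q=4^jq_0$ and $\kappa=q^2$. Each round runs the continuation method from $z=\zeta(0)$, with (11) replaced by

$$K(s,y)=h_{a+4|I|s}(z+\theta y),\qquad y\in z^\perp .$$

After an accepted trial, $z$ becomes the normalization of $z+\theta p(1/4)$. The round is abandoned if an interval of length $1/q$ is rejected. So it contains fewer than $2q$ trials.

If $t=1$ is reached, put $T(y)=f(z+\theta y)$ on $z^\perp$. Take $\lceil\log_2(nD)\rceil$ Newton steps for $T$ from $0$. The method stops if these steps are defined and their result $y$ satisfies

$$\|y\|\le3,\qquad \|T'(y)^{-1}T(y)\|\,\Gamma\le\frac1{10},\qquad \Gamma=\max\{1,\ 2\|f\|\,\|T'(y)^{-1}\|\}. \tag{15}$$

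Otherwise the next round begins.

We have $\|T\|\le2\|f\|$ on the ball of radius $4$. On a Hilbert space, a symmetric multilinear map has the same norm as its polynomial, by Banach's theorem [23]. Cauchy's inequalities therefore give $\gamma\le\Gamma$ at $y$. Since $\eta\gamma$ is unchanged by scaling the variable, every output satisfies $\eta\gamma\le1/10$.

*One round.* Let $\mathcal G_j$ be the event that $6M\le\kappa$ and that all $\kappa$ dyadic intervals of length $1/\kappa$ are good. Lemmas 9(iii) and 10 give

$$\mathbb P(\mathcal G_j^c)\le Cn^2D/q^2 . \tag{16}$$

Assume $\mathcal G_j$. Then $\|K\|\le6M\le\kappa$ in every trial. By (13), every point of the real path whose coordinate satisfies $\|y\|\le3$ is a regular zero.

As in Theorem 4, Lemma 3(ii) now gives by induction

$$\operatorname{dist}(z,\zeta(a))\le2\theta\kappa\varepsilon\le\theta\sqrt\varepsilon/2$$

at every parameter $a$ that is reached. Here the bound at $a$ implies $\|y(0)\|\le\sqrt\varepsilon$, and the bound at $b$ follows because charts are $1$-Lipschitz.

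If $I$ is good, then $\|y(s)\|\le\theta^{-1}\tan(\theta+\theta\sqrt\varepsilon)\le2$ for $|s|<1$. These zeros are regular by (13). So the trial is accepted by Lemma 3(i). Thus, on $\mathcal G_j$, only bad intervals are rejected.

If $t=1$ is reached on $\mathcal G_j$, then (15) holds. Indeed, the number of coefficients satisfies $N\le n2^{n+D}$. Since $\|f_i\|^2=\binom{n+d_i}{n}\int|f_i|^2$, we have $\|f\|\le\sqrt NM$. Lemma 1 then gives

$$\Gamma\le4\sqrt N\kappa^2,\qquad \|T'(y)^{-1}T(y)\|\le2\kappa^{-3-5nD},$$

and the product is less than $1/10$.

So round $j$ fails only if $\mathcal G_j$ fails or a dyadic interval of length $1/q$ is bad. By (16) and Lemma 10, this has probability at most $Cn^2D/q\le C4^{-j}$. Hence the probability $\pi_j$ that round $j$ is run is at most $C4^{-j}$, and the method stops almost surely.

*The cost.* On $\mathcal G_j$, the number of trials is at most $4$ plus twice the number of bad dyadic intervals of length between $1/q$ and $1/4$. So the expected number of trials made in round $j$ is at most

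$$2q\,\mathbb P(\mathcal G_j^c)+4\pi_j+2\sum_{k\ge2}2^k\min\{\pi_j,\ CW4^{-k}\}\le C4^{-j}+C\sqrt{W\pi_j}\le C2^{-j}\sqrt W .$$

Each trial, and the final test, costs at most $C(j+\log(nD))$ evaluations. Summing over $j$ proves (ii). □

Theorem 7 concerns general holomorphic operators. We do not claim that the average bound of Theorem 11 is optimal.

## 3. Numerical Examples

The entries in the tables below are computed from the stated formulas; they are not machine measurements.

**Example 1.** Let $\lambda\ge1$, and consider

$$H(t,x)=u+\lambda u^2,\qquad u=x-e^t/10 .$$

The path is $x(t)=e^t/10$, and $H_x=1$ on it. Condition (6) holds with $\kappa=42\lambda$. We have $L=1$, whereas $\gamma=\lambda$ along the path.

Suppose one predicts from the exact point $x(t)$ by a Taylor polynomial of degree $d$ with step $h$, and corrects by (2) or (3). The prediction has $u\le-h^{d+1}/(10(d+1)!)$. In the variable $u/(u+1/\lambda)$, method (2) is squaring and method (3) is cubing. So the corrector returns to the path only if $u>-1/(2\lambda)$. Hence more than

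$$\Big(\frac{\lambda}{5(d+1)!}\Big)^{1/(d+1)}$$

steps are needed.

In the continuation method, all four initial trials are accepted by Lemma 3(i). It uses fewer than $28m$ evaluations (see Table 1).

Table 1: Lower bounds for the steps of Taylor predictors, and the upper bound $28m$.

| $\lambda$ | $d=0$ | $d=1$ | $d=2$ | $28m$ |
|---|---|---|---|---|
| $10^{12}$ | $2\times10^{11}$ | $3.1\times10^{5}$ | $3.2\times10^{3}$ | $14336$ |
| $10^{24}$ | $2\times10^{23}$ | $3.1\times10^{11}$ | $3.2\times10^{7}$ | $28672$ |
| $10^{48}$ | $2\times10^{47}$ | $3.1\times10^{23}$ | $3.2\times10^{15}$ | $57344$ |

**Example 2.** Consider Gaussian systems of $n$ equations of common degree $D$, so that $N=n\binom{n+D}{n}$. Table 2 compares the earlier bounds for continuation steps with the bound of Theorem 11 for evaluations.

Table 2: Average bounds for finding one approximate zero.

| Case | Linear paths [9] | Rigid paths [10] | Theorem 11 |
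|---|---|---|---|
| $D=2$ | $O(n^{5/2})$ | $O(n^4)$ | $O(n\log n)$ |
| $D=n$ | $O(n^{11/4}2^n)$ | $O(n^6)$ | $O(n\log n)$ |
| $n$ fixed | $O(D^{(n+3)/2})$ | $O(D^2)$ | $O(\log D)$ |

## References

[1] L. V. Kantorovich, "On Newton's method," *Trudy Matematicheskogo Instituta imeni V. A. Steklova*, vol. 28, pp. 104–144, 1949.

[2] S. Smale, "Newton's method estimates from data at one point," in *The Merging of Disciplines*, pp. 185–196, Springer, 1986.

[3] X. Wang, "Convergence of Newton's method and inverse function theorem in Banach space," *Mathematics of Computation*, vol. 68, pp. 169–186, 1999.

[4] R. Lin, Y. Zhao, Z. Šmarda, Y. Khan, and Q. Wu, "Newton-Kantorovich and Smale uniform type convergence theorem for a deformed Newton method in Banach spaces," *Abstract and Applied Analysis*, vol. 2013, Article ID 923898, 2013.

[5] M. Frontini and E. Sormani, "Some variant of Newton's method with third-order convergence," *Applied Mathematics and Computation*, vol. 140, pp. 419–426, 2003.

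[6] M. Shub, "Complexity of Bezout's theorem VI: geodesics in the condition (number) metric," *Foundations of Computational Mathematics*, vol. 9, pp. 171–178, 2009.

[7] K. Lee, "A priori bounds for certified Krawczyk homotopy tracking," arXiv:2512.01355, 2025.

[8] C. Beltrán and M. Shub, "The complexity and geometry of numerically solving polynomial systems," arXiv:1211.1528, 2012.

[9] D. Armentano, C. Beltrán, P. Bürgisser, F. Cucker, and M. Shub, "Condition length and complexity for the solution of polynomial systems," *Foundations of Computational Mathematics*, vol. 16, pp. 1401–1422, 2016.

[10] P. Lairez, "Rigid continuation paths I. Quasilinear average complexity for solving polynomial systems," *Journal of the American Mathematical Society*, vol. 33, pp. 487–526, 2020.

[11] M. Shub and S. Smale, "Computational complexity: on the geometry of polynomials and a theory of cost II," *SIAM Journal on Computing*, vol. 15, pp. 145–161, 1986.

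[12] M.-H. Kim, M. Martens, and S. Sutherland, "Geometry of polynomials and root-finding via path-lifting," *Nonlinearity*, vol. 31, pp. 414–457, 2018.

[13] J. van der Hoeven, "Reliable homotopy continuation," technical report, HAL, 2011.

[14] S. Telen, M. Van Barel, and J. Verschelde, "A robust numerical path tracking algorithm for polynomial homotopy continuation," *SIAM Journal on Scientific Computing*, vol. 42, pp. A3610–A3637, 2020.

[15] A. Guillemot and P. Lairez, "Validated numerics for algebraic path tracking," in *Proceedings of ISSAC 2024*, ACM, 2024.

[16] H. T. Kung and J. F. Traub, "All algebraic functions can be computed fast," *Journal of the ACM*, vol. 25, pp. 245–260, 1978.

[17] J. N. Lyness and C. B. Moler, "Numerical differentiation of analytic functions," *SIAM Journal on Numerical Analysis*, vol. 4, pp. 202–210, 1967.

[18] M. Burr, F. Krahmer, and C. Yap, "Continuous amortization: a non-probabilistic adaptive analysis technique," *Electronic Colloquium on Computational Complexity*, TR09-136, 2009.

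[19] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[20] U. Jang and E. K. Ryu, "Higher-order derivatives do not accelerate the computation of fixed points," arXiv:2607.05947, 2026.

[21] C. Beltrán and L. M. Pardo, "Fast linear homotopy to find approximate zeros of polynomial systems," *Foundations of Computational Mathematics*, vol. 11, pp. 95–129, 2011.

[22] D. McDuff and D. Salamon, *J-holomorphic Curves and Symplectic Topology*, American Mathematical Society, 2nd edition, 2012.

[23] S. Banach, "Über homogene Polynome in $(L^2)$," *Studia Mathematica*, vol. 7, pp. 36–44, 1938.
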